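\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{cor}{Corollary}
\def\eop{\hfill$\square$\medskip}
\def\FPT{\mathrm{FPT}}
\def\W{\mathrm{W[1]}}
\def\opt{\mathrm{OPT}}

\title{Limits of Variable Parameter Analysis\\ for Scheduling One Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vakhania's variable parameter algorithm for problem $1|r_j,q_j|C_{\max}$ sequences most of the $n$ jobs in polynomial time and inserts the other $\nu$ jobs, called emerging, by trying up to $\nu!$ orders. Standard dynamic programming performs such an insertion with the factor $2^\nu$. We prove that it can be performed in deterministic time $2^{o(\nu)}|I|^{O(1)}$, with an effective $o(\cdot)$, \emph{if and only if} $\FPT=\W$. The same equivalence holds for the scheduling problem itself when the parameter is the number of jobs whose time window strictly contains another one. The lower bound applies even to pseudo-polynomial algorithms, and even if all remaining jobs have unit length and equally long windows.

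The same construction yields two further limits. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time preprocessing reduces the decision problem to $\nu^{O(1)}n^{1-\varepsilon}$ bits, for any $\varepsilon>0$. Unless $\FPT=\W$, no $(1+1/k)$-approximation scheme is subexponential in the number of long jobs and polynomial in $|I|$ and $k$. None of the results uses the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

An instance of an NP-hard problem often owes its difficulty to a few of its objects. The \emph{Variable Parameter Analysis} (VPA) of Vakhania \cite{V} identifies $\nu(I)$ such \emph{emerging} objects in an instance $I$, arranges the others in polynomial time, and enumerates only the emerging ones. For scheduling one machine with release and delivery times, \cite{V} presents an exact algorithm with running time $\nu(I)!\,n^{O(1)}$. It also presents a $(1+1/k)$-approximation scheme with running time $\kappa(I)!\,n^{O(1)}$, where $\kappa(I)$ counts the long emerging jobs. It closes by asking whether a variable parameter can be the least size to which an instance can be reduced.

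This raises two questions about the scheduling problem. How far can the factorials be lowered? And can an instance with few emerging jobs be replaced by a small one?

Our answers rest on one phenomenon. Jobs that are trivial to schedule on their own can store an arbitrary table. The total length of the emerging jobs processed so far is an address in this table, and a deadline is missed if the addressed entry is forbidden. With this device, $O(h^2\log N)$ emerging jobs can search an $N$-vertex graph for a clique of size $h$. The emerging jobs do not even depend on the edges of the graph, which are stored entirely in the other jobs.

\subsection{Earlier work on parameterized lower bounds}

The hypothesis $\FPT\ne\W$ says that no algorithm decides whether an $N$-vertex graph has a clique of size $h$ in time $f(h)N^{O(1)}$ with a computable $f$. Subexponential running times have traditionally been excluded under the stronger Exponential Time Hypothesis (ETH). Refutations of ETH were reported in October 2026; see \cite{SH,Molter}.

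Cai and Juedes \cite{CJ} showed that $\FPT\ne\W$ suffices whenever there is a reduction whose parameter is $f(h)\log N$. Molter \cite{Molter} applies this principle to several graph and set problems, and \cite{Exact} proves equivalences between subexponential running times and $\FPT=\W$. Our first theorem has the same form. What is new is that both of its directions hold for one-machine scheduling. For preprocessing we use the method of Fortnow and Santhanam \cite{FS}, as sharpened by Dell and van Melkebeek \cite{DvM}. Other borrowed techniques are credited where they are used.

\subsection{Scheduling problem}

An instance $I$ of $1|r_j,q_j|C_{\max}$ is a set $J$ of $n$ jobs. Job $j$ has an integer release time $r_j\ge0$, processing time $p_j\ge1$ and delivery time $q_j\ge0$. One machine processes the jobs one at a time, without preemption, and none before its release time. If job $j$ leaves the machine at time $c_j$, the \emph{makespan} is $\max_j(c_j+q_j)$. Its minimum is denoted by $\opt$. We write $|I|$ for the binary length of $I$, and $p(X)$ for the total processing time of a set $X$. The \emph{decision problem} asks whether $\opt\le C$. Equivalently, every job must be processed within its \emph{window} $[r_j,d_j]$, where $d_j=C-q_j$.

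The parameter of \cite{V} is defined through the LDT heuristic, which always starts a released job with the largest delivery time. A \emph{kernel} of such a schedule is a run of consecutive jobs with non-increasing delivery times that ends with a job $o$ attaining the makespan. Emerging jobs are of two types. A job of type (1.1) is released before all jobs of some kernel and has delivery time below $q_o$. A job of type (1.2) belongs to a kernel and moves to an earlier position when the heuristic is rerun on the jobs of that kernel. The number of jobs that the algorithm of \cite{V} declares emerging is $\nu(I)$.

We also use a parameter that depends on no algorithm. Job $e$ is \emph{wide} if $r_e<r_j$ and $q_e<q_j$ for some job $j$, that is, if its window extends beyond another window at both ends. The number of wide jobs is $w=w(I)$.

The enumeration stage of \cite{V} keeps the non-emerging jobs in a fixed order. It thus addresses the following \emph{insertion problem}. We are given $I$, a set $E\subseteq J$, and a linear order of $J\setminus E$, called the \emph{chain}. We seek a schedule of minimum makespan among those that process the chain in its order.

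Our hard instances are very simple. An instance is \emph{plain} if it consists of
\begin{itemize}
\item \emph{free} jobs, which have $r_j=q_j=0$, and
\item one or more \emph{regular} jobs, which have $r_j,q_j>0$, distinct release times, a common processing time, and a common value of $r_j+q_j$.
\end{itemize}
Thus the regular jobs are translates of a single job. The wide jobs of a plain instance are exactly the free jobs, and $\nu(I)\le w(I)$ holds (Observation \ref{obs}).

\subsection{Earlier results on problem $1|r_j,q_j|C_{\max}$}

The problem is strongly NP-hard \cite{GJ}, and Hall and Shmoys \cite{HS} gave approximation schemes for it. Erschler et al.\ \cite{EFMR} showed that the jobs that are not wide may be kept in a fixed order. Mallem, Hanen and Munier-Kordon \cite{MHM} proved fixed-parameter tractability in the \emph{proper level}, the largest number of windows that extend beyond one window at both ends. The proper level is at most $w$. We therefore claim no novelty for the upper bound $2^w|I|^{O(1)}$ recalled in Section 2.

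The closest lower bound that we know comes from \textsc{Partition}, which reduces to the scheduling problem by adding one job \cite{LRB}. Jansen, Land and Land \cite{JLL} excluded time $2^{o(n)}|I|^{O(1)}$ for \textsc{Partition} under ETH. Under the Satisfiability Hypothesis, which \cite{SH} proposes in place of ETH, such reductions exclude only exponents $O(n^{1-\varepsilon})$. They have $n=w+1$, so they say nothing about reducing an instance to its emerging jobs. Lower bounds on preprocessing are known for job interval selection \cite{BMNW}, but there every job may have its own long list of windows.

\subsection{Our contributions}

All algorithms are deterministic, and little-$o$ is effective. A running time $2^{o(x)}y^{O(1)}$ means that a single algorithm, given an additional integer $K\ge1$, runs in time $f(K)\,2^{x/K}y^c$, where $f$ is computable and $c$ is an absolute constant. This covers, for example, the time $2^{x/\log\log x}y^{O(1)}$.

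\medskip
{\bf Theorem 1.1 (Exact Algorithms).} The following statements are equivalent.
\begin{itemize}
\item[(a)] $\FPT=\W$.
\item[(b)] The insertion problem can be solved in time $2^{o(|E|)}|I|^{O(1)}$.
\item[(c)] Problem $1|r_j,q_j|C_{\max}$ can be solved in time $2^{o(w)}|I|^{O(1)}$.
\item[(d)] Plain instances with unit regular jobs can be solved in time $2^{o(w)}(n+\opt)^{O(1)}$.
\end{itemize}
In particular, unless $\FPT=\W$, no algorithm solves $1|r_j,q_j|C_{\max}$ in time $2^{o(\nu(I))}|I|^{O(1)}$.\eop

So if $\FPT\ne\W$, the optimal cost of inserting $\nu$ jobs is $2^{\Theta(\nu)}$ up to polynomial factors, in the effective sense above. The lower bound cannot be derived from a weaker hypothesis, because it implies $\FPT\ne\W$.

\medskip
{\bf Theorem 1.2 (Instance Reduction).} Let $c,\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the decision problem for plain instances has no polynomial-time many-one reduction, to any language, with output length $O(w^cn^{1-\varepsilon})$. The same holds with $\nu(I)$ in place of $w$.\eop

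The exponent of $n$ is sharp, since the instances in the proof occupy $O(n\log n)$ bits. If the closing question of \cite{V} is read as one about polynomial-time preprocessing, the number of emerging jobs is therefore far from an attainable size.

\medskip
{\bf Theorem 1.3 (Approximation Schemes).} Let $\lambda$ be the number of jobs with $p_j>p(J)/k$. Unless $\FPT=\W$, no algorithm that receives $I$ and $k$ finds a $(1+1/k)$-approximation in time $2^{o(\lambda)}(k|I|)^{O(1)}$, even for plain instances.\eop

Every job that is long in the sense of \cite{V} is counted by $\lambda$. Hence $\kappa(I)\le\lambda$, and under the same hypothesis $\kappa(I)!$ cannot be replaced by $2^{o(\kappa(I))}$.

Section 2 contains preliminaries. Section 3 gives the construction and the lower bound of Theorem 1.1, and Section 4 proves the converse. Sections 5 and 6 prove Theorems 1.2 and 1.3. No proof relies on a theorem of \cite{V}.

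\section{Preliminaries}

Fix a target $C$. A sequence of jobs is \emph{feasible} if its jobs can be processed in that order within their windows. Starting every job as early as possible shows that a sequence is feasible if and only if
\begin{equation}\label{feas}
r_a+p(\{\text{jobs from $a$ to $b$, inclusive}\})\le d_b\qquad\text{whenever $a=b$ or $a$ precedes $b$.}
\end{equation}
By binary search, optimization reduces to $O(|I|)$ targets $C$, each with $O(|I|)$ bits.

\begin{lemma}[Erschler et al.\ \cite{EFMR}]\label{chain}
Sort the jobs that are not wide by non-decreasing release time, breaking ties by non-increasing delivery time. Some optimal schedule processes them in this order.
\end{lemma}
Proof. Delivery times do not increase along this chain, as none of its jobs is wide. Take an optimal schedule with the fewest inversions of the chain, and suppose that it has one. Then some chain job $j$ precedes a chain job $i$, with no chain job between them, although $i$ comes first in the chain. We have $r_i\le r_j$ and $q_i\ge q_j$.

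Let the jobs from $j$ to $i$ span the time interval $[t,t']$. Split those other than $j$ into an early group, with $r_l\le r_j$, and a late group. Job $i$ is early. Every late job $l$ has $q_l\le q_j$, since $j$ is not wide. Keeping the order within each group, pack the early group to start at $t$, pack the late group to end at $t'$, and put $j$ between them.

No early job is delayed and no late job is advanced, and all release times are respected. Job $j$ and the late jobs end by $t'$ and have delivery times at most $q_i$. So the makespan does not grow and one inversion disappears, a contradiction.\eop

\begin{lemma}\label{dp}
The insertion problem can be solved in time $2^{|E|}|I|^{O(1)}$, and problem $1|r_j,q_j|C_{\max}$ in time $2^w|I|^{O(1)}$.
\end{lemma}
Proof. We use the recursion of Held and Karp \cite{HK}. A state $(Y,l)$ consists of a set $Y\subseteq E$ and the first $l$ chain jobs. Its value is the earliest completion time of a feasible sequence of these jobs that respects the chain. From a state with value $t$ we may append a job $j$ that is in $E\setminus Y$ or is the next chain job. It ends at $\max\{t,r_j\}+p_j$, which must be at most $d_j$. There are at most $2^{|E|}(n+1)$ states. The second claim follows from Lemma \ref{chain}.\eop

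\begin{obs}\label{obs}
In a plain instance no regular job is emerging. Hence $\nu(I)\le w(I)$.
\end{obs}
Proof. Let $e$ be regular and let $j\ne e$ satisfy $q_j\ge q_e$. Then $j$ is regular, $q_j>q_e$ and $r_j<r_e$. Taking $j=o$ shows that $e$ is not of type (1.1). Also, the LDT heuristic never puts $e$ before such a job $j$, so $e$ is not of type (1.2). The algorithm of \cite{V} changes the release times of emerging jobs only, so the argument applies throughout its run.\eop

\section{Lower bound for exact algorithms}

We pass through an intermediate problem, \textsc{Prefix Sums}. Its input consists of positive integers $a_1,\dots,a_\mu$ with total $A$, and sets $T_1,\dots,T_\mu$ of integers. It asks for an order of the numbers in which, for every $t$, the sum of the first $t$ numbers lies in $T_t$.

\subsection{Storing a table in the regular jobs}

A window constrains a schedule only through inequalities, whereas the sets $T_t$ are arbitrary. We test membership with \emph{probes}, which are free jobs shorter than all other free jobs. The regular jobs will force every second free job to be a probe, and will allow it to start only at the permitted points.

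Let $L=2A+1$. Create $2\mu$ free jobs: one of length $L+2a_i$ for each $i$, and $\mu$ probes of length $L$. Their total length is $P=2\mu L+2A$. The \emph{forbidden points} are the integers
\[
(2t-1)L+y,\qquad 1\le t\le\mu,\quad y\in\{0,\dots,2A\}\setminus 2T_t,
\]
where $2T_t=\{2z:z\in T_t\}$. Denote them by $x_1<\dots<x_m$. All odd values of $y$ occur, so $\mu A\le m\le\mu L$. Also $x_m\le P-L$.

Let $C=P+m$. For $i=1,\dots,m$, create a job of unit length with
\[
r_i=x_i+i,\qquad d_i=x_i+L-1+i,\qquad q_i=C-d_i.
\]
Then $r_i,q_i\ge1$ and $r_i+q_i=C-L+1$. So these jobs are regular and the instance is plain.

\begin{lemma}\label{table}
We have $\opt\le C$ if and only if the \textsc{Prefix Sums} instance has a solution.
\end{lemma}
Proof. For an order of the free jobs, let $s_u$ be the total length of the first $u$ of them, $0\le u\le 2\mu$. We first show that $\opt\le C$ if and only if some order has the following property:
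\begin{equation}\label{stab}
\text{for every $i$, the interval $[x_i+1,\;x_i+L-1]$ contains some $s_u$.}
\end{equation}

A schedule of makespan at most $C$ has no idle time in $[0,C]$, since $p(J)=C$. The regular jobs have equal lengths, and both $r_i$ and $d_i$ increase with $i$. By exchanges we may therefore assume that they appear in index order. Then job $i$ starts at time $s_u+i-1$ for some $u$. It lies in its window exactly when $x_i+1\le s_u\le x_i+L-1$. Conversely, given \eqref{stab}, insert job $i$ after the first $u$ free jobs, where $u$ is least with $s_u>x_i$. This $u$ is non-decreasing in $i$, so the same computation shows that all windows are respected.

Now write $s_u=uL+e_u$, where $0=e_0\le e_1\le\dots\le e_{2\mu}=2A=L-1$. The interval of a forbidden point $(2t-1)L+y$ lies strictly between $(2t-1)L$ and $(2t+1)L$. So it can contain only $s_{2t-1}$ or $s_{2t}$. It contains the former exactly when $e_{2t-1}>y$, and the latter exactly when $e_{2t}<y$. Thus \eqref{stab} says that, for every $t$, all integers of $[e_{2t-1},e_{2t}]$ lie in $2T_t$.

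The set $2T_t$ has only even elements, so this condition means $e_{2t-1}=e_{2t}\in2T_t$. In other words, the $\mu$ probes fill the even positions, and the numbers $a_i$ in the odd positions form a solution of \textsc{Prefix Sums}.\eop

{\small {\bf Example.} Let $a_1=1$, $a_2=2$, $T_1=\{2\}$ and $T_2=\{3\}$. Then $L=7$ and the free jobs have lengths $9,11,7,7$. The forbidden points are $7,8,9,10,12,13$ and $21,\dots,26$, so $C=46$. The order $(11,7,9,7)$ has prefix sums $11,18,27,34$ and satisfies \eqref{stab}. Four regular jobs follow its first job, two follow its second job, and six follow its third job. The order $(9,7,11,7)$ fails, since its prefix sums jump from $9$ to $16$ over the interval $[10,15]$ of the point $9$.\eop}

\subsection{From cliques to prefix sums}

The next reduction uses the row and column consistency of Marx's grid tiling \cite{Marx}. A bit is transmitted by a pair of nearly equal numbers, as in earlier scheduling reductions such as \cite{MJ}. For use in Section 5, we encode several graphs at once.

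\begin{lemma}\label{clique}
Let $G_0,\dots,G_{\tau-1}$ be simple graphs on $\{0,\dots,N-1\}$, where $N\ge2$ and $\tau\ge1$ are powers of two, and let $2\le h\le N$. Put $Z=\tau N^2$. In polynomial time one can construct a \textsc{Prefix Sums} instance with $\mu=2h^2\log_2Z$ and $Z\le A\le\mu^3Z$ that has a solution if and only if one of the graphs has a clique of size $h$.
\end{lemma}
Proof. Let $B=\log_2Z$. We read an integer $z=u+Nv+N^2g$ in $[0,Z)$, where $0\le u,v<N$, as a triple $(u,v,g)$. Each of its bits $\beta=0,\dots,B-1$ belongs to one of the three fields.

A \emph{cell} is a pair $(i,j)\in\mathbb Z_h\times\mathbb Z_h$. Number the cells $\alpha=0,\dots,h^2-1$. For the cell $\alpha=(i,j)$, let $R_\alpha$ be the set of triples with $u=v$ if $i=j$, and the set of triples such that $uv$ is an edge of $G_g$ if $i\ne j$. For each bit $\beta$ define a permutation $\pi_\beta$ of the cells:
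\begin{itemize}
\item if $\beta$ belongs to $u$, it maps $(i,j)$ to $(i,j+1)$;
\item if $\beta$ belongs to $v$, it maps $(i,j)$ to $(i+1,j)$;
\item if $\beta$ belongs to $g$, it maps $\alpha$ to $\alpha+1$ modulo $h^2$.
\end{itemize}

\emph{The numbers.} Give the pairs $(\alpha,\beta)$ distinct labels $\ell(\alpha,\beta)\in\{1,\dots,h^2B\}$, and let $H=h^2Z$. For each pair create a \emph{light} number $\ell(\alpha,\beta)H$ and a \emph{heavy} number $\ell(\alpha,\beta)H+2^\beta$. There are $\mu=2h^2B$ numbers, each between $Z$ and $\mu H\le\mu^2Z$. This gives the bounds on $A$. The remainders of all numbers modulo $H$ add up to $h^2(Z-1)<H$. So any sum of these numbers determines both the sum of their labels and the sum of their remainders.

\emph{The sets.} Form a sequence of $\mu$ labels, the \emph{template}, by listing two halves for each cell $\alpha=0,1,\dots$ in turn. The first half is $\ell(\alpha,\beta)$ for $\beta=0,\dots,B-1$. The second half is $\ell(\pi_\beta(\alpha),\beta)$ for $\beta=0,\dots,B-1$. Every label occurs once in a first half and once in a second half. Let $\Lambda_t$ be the sum of the first $t$ labels of the template, and put $T_t=\Lambda_tH+Y_t$, where
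\[
Y_t=\begin{cases}
\alpha(Z-1)+R_\alpha&\text{if position $t$ ends the first half of cell $\alpha$,}\\
\{(\alpha+1)(Z-1)\}&\text{if position $t$ ends the second half of cell $\alpha$,}\\
\{0,\dots,H-1\}&\text{otherwise.}
\end{cases}
\]

\emph{Correctness.} Every $Y_t$ lies in $[0,H)$. So an order is a solution exactly when its labels follow the template and, for all $t$, its first $t$ remainders add up to an element of $Y_t$.

The orders that follow the template correspond bijectively to the choices of one integer $z_\alpha\in[0,Z)$ per cell. Here bit $\beta$ of $z_\alpha$ is $1$ if the heavy number with label $\ell(\alpha,\beta)$ stands in the first half of $\alpha$. The remainders in the first half of $\alpha$ add up to $z_\alpha$. The second half receives the other number of each of its labels. So its remainders add up to $Z-1-z'_\alpha$, where bit $\beta$ of $z'_\alpha$ is bit $\beta$ of $z_{\pi_\beta(\alpha)}$.

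The conditions at the ends of the second halves therefore hold exactly when $z'_\alpha=z_\alpha$ for all $\alpha$. By the choice of the permutations, this means that $z_{(i,j)}=(u_i,v_j,g)$ for some values $u_i$, $v_j$ and $g$. Given this, the conditions at the ends of the first halves say that $z_\alpha\in R_\alpha$ for all $\alpha$. That is, $u_i=v_i$ for all $i$, and $u_iu_j$ is an edge of $G_g$ for all $i\ne j$. Such values exist exactly when some $G_g$ has a clique of size $h$.\eop

\subsection{Consequences for the running time}

Lemmas \ref{table} and \ref{clique} together give the following theorem.

\begin{theorem}\label{main}
From $G_0,\dots,G_{\tau-1}$ and $h$ as in Lemma \ref{clique}, one can construct in polynomial time a plain instance with unit regular jobs and a target $C$ such that
\[
w=4h^2\log_2(\tau N^2),\qquad \tau N^2\le n\le C=O(w^4\tau N^2),
\]
and such that $\opt\le C$ if and only if one of the graphs has a clique of size $h$. The free jobs depend only on $h$, $N$ and $\tau$.\eop
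\end{theorem}

\noindent Proof of Theorem 1.1, except for (a)$\Rightarrow$(b). Lemma \ref{chain} shows that (b) implies (c). Since $|I|$ is polynomial in $n+\opt$, (c) implies (d).

Assume (d), and let a graph and a clique size $h\ge2$ be given. Add isolated vertices until the number $N$ of vertices is a power of two; we may assume $h\le N$. Apply Theorem \ref{main} with $\tau=1$. Then $w=8h^2\log_2N$, and both $n$ and $\opt\le3C$ are $N^{O(1)}$. Run the algorithm of (d) with $K=8h^2$, so that $2^{w/K}=N$. It decides the clique instance in time $f(8h^2)N^{O(1)}$, which proves (a).

By Observation \ref{obs}, an algorithm with running time $2^{o(\nu(I))}|I|^{O(1)}$ would satisfy (d). This gives the last sentence of the theorem.\eop

The lower bound also applies to the proper level of \cite{MHM}, which is at most $w$. It further shows how many wide jobs can be handled in polynomial time.

\begin{cor}
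Instances with $w=O(\log n)$ can be solved in polynomial time. Unless $\FPT=\W$, plain instances with $w\le\gamma(n)\log_2n$ cannot, for any computable, non-decreasing and unbounded function $\gamma:\mathbb N\to\mathbb N$.
\end{cor}
Proof. The first claim is Lemma \ref{dp}. For the second, apply Theorem \ref{main} with $\tau=1$. If $\gamma(N)\ge4h^2$, then $w\le\gamma(n)\log_2n$, so a polynomial algorithm would decide the clique instance. Otherwise $N$ is bounded by a computable function of $h$, and exhaustive search suffices.\eop

\section{Subexponential insertion if $\FPT=\W$}

In this section we assume $\FPT=\W$ and prove statement (b) of Theorem 1.1. We cut a schedule into $K$ pieces, list all candidate pieces, and let a clique algorithm choose compatible ones. The difficulty is that compatibility depends on sums of long binary numbers, which a clique instance of the permitted size cannot represent digit by digit. Section 4.2 shortens these numbers deterministically.

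Fix $C$ and $K$. Write $\nu=|E|$, number the jobs of $E$ by $1,\dots,\nu$, and put
\[
U=\lceil(12K)^{\nu/K}\rceil\cdot|I|.
\]
A quantity is \emph{bounded} if it is at most $f(K)$, \emph{small} if it is at most $f(K)U^c$, and \emph{moderate} if it is at most $U^{f(K)}$. Here $f$ is some computable function and $c$ is some absolute constant. The number $2^\nu$ is moderate, and so is the product of a bounded number of small numbers.

Since $\log_2(12K)/K\to0$, it suffices to find a feasible sequence that respects the chain, or report that none exists, in small time. By Lemma \ref{dp} we may assume $\nu\ge K$.

\subsection{Tabulated systems}

A \emph{system} has a bounded number of variables, each with a small, explicitly listed domain. It has a bounded number of equations, each stating that a sum of a bounded number of terms is zero. A term is an integer function of at most two variables, given by a table, with moderate absolute values. The next proof follows the digit method of Abboud, Lewi and Williams \cite{ALW}.

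\begin{lemma}\label{system}
In small time one can solve a system or report that it has no solution.
\end{lemma}
Proof. Add a moderate constant to every term, and adjust the right-hand sides, so that all terms are non-negative. Every term and every partial sum of an equation then has a bounded number of digits in base $U$. Introduce a variable for each of these digits and for each carry.

The system becomes a bounded number of constraints, each on at most five variables. A constraint either specifies a digit of a term, or checks one column of an addition, or restricts a single variable to its domain or to a prescribed value. All domains are small, so each constraint has a small number of satisfying assignments.

Form a graph with a vertex for each constraint and each assignment satisfying it. Join two vertices if their constraints differ and their assignments agree on the common variables. Solutions correspond to cliques whose size is the number of constraints. The graph is small and this size is bounded. As $\FPT=\W$, we can detect such a clique in small time, and we can find one by deleting vertices one at a time.\eop

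\subsection{Removing large numbers}

We first replace an inequality by a choice among few equations. The idea is due to Vassilevska and Williams \cite{VW} and to Nederlof, van Leeuwen and van der Zwaan \cite{NLZ}. For $W\subseteq E$ and $\ell\ge0$, let $p^{(\ell)}(W)=\sum_{j\in W}\lceil p_j/2^\ell\rceil$.

\begin{lemma}\label{ineq}
Let $\theta$ be an integer with $|\theta|\le2^{\ell_0}$. Then $p(W)\le\theta$ if and only if
\[
p^{(\ell)}(W)=\lfloor\theta/2^\ell\rfloor-\delta\quad\text{for some integers $0\le\ell\le\ell_0$ and $0\le\delta\le2\nu+2$.}
\]
\end{lemma}
Proof. The equation implies $p(W)\le2^\ell p^{(\ell)}(W)\le\theta$. Conversely, let $D=\theta-p(W)\ge0$, and take the least $\ell\ge0$ with $D/2^\ell\le2\nu+2$. Then $\ell\le\ell_0$, and $\delta=\lfloor\theta/2^\ell\rfloor-p^{(\ell)}(W)$ is at most $D/2^\ell\le2\nu+2$. If $\ell=0$, then $\delta=D\ge0$. Otherwise $D/2^\ell>\nu+1$, while rounding loses less than $\nu+1$, so $\delta>0$.\eop

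Next we replace equations by congruences. Building a modulus one prime at a time is familiar from deterministic work on 3SUM \cite{CL,FKP}. Here there are too many subset sums to inspect. We process the numbers in blocks whose sizes follow the harmonic series, so that few false congruences have to be removed at each step.

\begin{lemma}\label{modulus}
Let $a_1,\dots,a_\nu$ be integers and let $\Theta$ be a set of $|I|^{O(1)}$ integers, all with $O(|I|)$ bits. In small time one can compute a moderate integer $M\ge1$ such that, for all $W\subseteq E$ and $\theta\in\Theta$,
\[
\sum_{j\in W}a_j\equiv\theta\pmod M\quad\Longrightarrow\quad\sum_{j\in W}a_j=\theta.
\]
\end{lemma}
Proof. Let $R=3^K$, so that $\sum_{i=1}^R1/i\ge K$. We can therefore partition $E$ into possibly empty blocks $B_1,\dots,B_R$ with $|B_i|\le\lceil\nu/(Ki)\rceil$. With integer coefficients $z_j$, define
\begin{align*}
F_i&=\Big\{\sum_{j\in B_i}z_ja_j:\ |z_j|\le2^i\Big\}\quad(1\le i\le R),\qquad F_0=-\Theta,\\
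Q_i&=\Big\{\sum_{j\in B_{i+1}\cup\dots\cup B_R}z_ja_j:\ |z_j|\le2^i\Big\}\quad(0\le i\le R).
\end{align*}
Let $V_i=F_i+Q_i$ for $0\le i\le R$, and let $V_{R+1}=\{0\}$. We use two facts. First, the difference of two elements of $Q_i$ lies in $V_{i+1}$. Second, each $F_i$ can be listed in small time, because for $i\ge1$ the number of its coefficient vectors is at most
\[
2^{(i+2)|B_i|}\le2^{3\nu/K+R+2}.
\]

Call $M$ \emph{good} for a set if it divides no non-zero element of that set. We compute moderate numbers $M_{R+1},M_R,\dots,M_0$ such that $M_i$ is good for $V_i$, starting with $M_{R+1}=1$.

Suppose that $M=M_{i+1}$ is known. By the first fact, distinct elements of $Q_i$ are incongruent modulo $M$. So for each $\varphi\in F_i$ there is at most one value $\psi\in Q_i$ such that $M$ divides $\varphi+\psi$.

We find this value, if it exists, by Lemma \ref{system}. Cut $B_{i+1}\cup\dots\cup B_R$ into $g=K(R+2)$ groups of size at most $\lceil\nu/g\rceil$. Each group has at most $2^{\nu/K+R+2}$ coefficient vectors, and we introduce a variable that ranges over them. With one more variable $y\in\{0,\dots,g\}$, divisibility is expressed by the equation
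\[
(\varphi\bmod M)+\sum_{\text{groups }S}\Big(\Big(\sum_{j\in S}z_ja_j\Big)\bmod M\Big)-yM=0.
\]

Doing this for every $\varphi\in F_i$ lists all non-zero multiples of $M$ in $V_i$ in small time. There are at most $|F_i|$ of them, each with $O(|I|+R)$ bits, so together they have a small number of prime divisors. The least prime $\pi$ that divides none of them is therefore small, and trial division finds it in small time. The number $M_i=\pi M$ is good for $V_i$. It is moderate, being a product of at most $R+1$ small primes.

Finally, $V_0$ contains all the numbers $\sum_{j\in W}a_j-\theta$. So $M_0$ is as required.\eop

\subsection{Assembling a schedule from pieces}

Let the chain have $m$ jobs, and let $P_l$ be the total length of its first $l$ jobs. Let $X\subseteq E$ with $1\le|X|\le\sigma=\lceil\nu/K\rceil$, and let $0\le i\le i'\le m$. A \emph{piece} on $(X,i,i')$ is a feasible sequence of the jobs of $X$ and the chain jobs in positions $i+1,\dots,i'$, the latter in chain order.

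For a job $j$ of a piece, let $Y_j$ be the set of jobs of $X$ that precede it. Let $l_j$ be $i$ plus the number of chain jobs that precede it in the piece. Put
\[
u_j=r_j-P_{l_j}-p(Y_j),\qquad v_j=d_j-p_j-P_{l_j}-p(Y_j).
\]
Suppose that we concatenate pieces with disjoint sets $X_1,\dots,X_K$ whose chain ranges are consecutive. For a job $a$ in piece $s$ and a job $b$ in piece $t>s$, inequality \eqref{feas} becomes
\begin{equation}\label{cross}
u_a+p(X_s\cup\dots\cup X_{t-1})\le v_b.
\end{equation}

Let $\Gamma$ be the set of the $O(n^2)$ numbers $r_j-P_l$ and $d_j-p_j-P_l$, for $j\in J$ and $0\le l\le m$. Consider a tuple $(X,i,i',\rho,D,\eta,D')$ with $(X,i,i')$ as above, $\rho,\eta\in\Gamma$ and $D,D'\subseteq X$. We call it a \emph{record} if some piece on $(X,i,i')$ satisfies
\begin{equation}\label{record}
u_j\le\rho-p(D)\quad\text{and}\quad v_j\ge\eta-p(D')\qquad\text{for all its jobs $j$.}
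\end{equation}

\begin{lemma}\label{pieces}
All records, each with a witnessing piece, can be listed in small time. A feasible sequence of all jobs that respects the chain exists if and only if there are records $(X_s,i_s,i'_s,\rho_s,D_s,\eta_s,D'_s)$, $s=1,\dots,K$, such that
\begin{itemize}
\item[(i)] the sets $X_1,\dots,X_K$ partition $E$;
\item[(ii)] $i_1=0$, $i'_K=m$, and $i'_s=i_{s+1}$ for $s<K$;
\item[(iii)] $p(W_{st})\le\eta_t-\rho_s$ for all $s<t$, where $W_{st}=(X_s\setminus D_s)\cup X_{s+1}\cup\dots\cup X_{t-1}\cup D'_t$.
\end{itemize}
\end{lemma}
Proof. The number of choices of $(X,D,D')$ is at most $4^\sigma(e\nu/\sigma)^\sigma\le(12K)^{\nu/K+1}$, and the other entries have $n^{O(1)}$ choices. To test a tuple, run the recursion of Lemma \ref{dp} on its jobs, omitting the transitions that violate \eqref{record}. This is valid because $u_j$ and $v_j$ depend only on $j$ and on the state $(Y_j,l_j)$ to which $j$ is appended. A test takes time $2^\sigma|I|^{O(1)}$, so the total time is small.

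Given (i), condition (iii) can be rewritten as
\begin{equation}\label{rewritten}
\rho_s-p(D_s)+p(X_s\cup\dots\cup X_{t-1})\le\eta_t-p(D'_t).
\end{equation}
If the records exist, concatenate their pieces. Inequality \eqref{feas} holds within each piece, and \eqref{record} and \eqref{rewritten} give \eqref{cross}. So the sequence is feasible.

Conversely, cut a feasible sequence into $K$ consecutive pieces, each with $\lfloor\nu/K\rfloor$ or $\lceil\nu/K\rceil$ jobs of $E$. In each piece take a job $a$ with the largest $u_a$ and a job $b$ with the smallest $v_b$. Put $(\rho,D)=(r_a-P_{l_a},Y_a)$ and $(\eta,D')=(d_b-p_b-P_{l_b},Y_b)$. These tuples are records and satisfy (i) and (ii), and \eqref{cross} gives \eqref{rewritten}.\eop

\begin{theorem}
If $\FPT=\W$, the insertion problem can be solved in time $2^{o(|E|)}|I|^{O(1)}$.
\end{theorem}
Proof. Choose $\ell_0=O(|I|)$ such that $|\eta-\rho|\le2^{\ell_0}$ for all $\rho,\eta\in\Gamma$. For each $\ell\le\ell_0$, compute a modulus $M_\ell$ by Lemma \ref{modulus}, with $a_j=\lceil p_j/2^\ell\rceil$ and
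\[
\Theta=\{\lfloor(\eta-\rho)/2^\ell\rfloor-\delta:\ \rho,\eta\in\Gamma,\ 0\le\delta\le2\nu+2\}.
\]
We express conditions (i)--(iii) by a system in which $K$ variables range over the records. Condition (ii) already consists of equations. Condition (i) is equivalent to
\[
\sum_s|X_s|=\nu\qquad\text{and}\qquad\sum_s\sum_{j\in X_s}2^{j-1}=2^\nu-1,
\]
because a sum of $\nu$ powers of two has $\nu$ binary ones only if the powers are distinct.

For each pair $s<t$, add one variable with values $(\ell,\delta,\rho,\eta,y)$, where $0\le\ell\le\ell_0$, $0\le\delta\le2\nu+2$, $\rho,\eta\in\Gamma$ and $0\le y<K$. An equation with a single 0--1 term enforces $\rho=\rho_s$, and another enforces $\eta=\eta_t$. A third equation is
\[
\sum_S\big(p^{(\ell)}(S)\bmod M_\ell\big)-\Big(\big(\lfloor(\eta-\rho)/2^\ell\rfloor-\delta\big)\bmod M_\ell\Big)-yM_\ell=0,
\]
where $S$ runs through the at most $K$ sets in the definition of $W_{st}$. Each term is moderate, and depends on the new variable and at most one record.

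Given (i), these sets are disjoint. So the third equation holds for some $y$ exactly when $p^{(\ell)}(W_{st})\equiv\lfloor(\eta-\rho)/2^\ell\rfloor-\delta\pmod{M_\ell}$. By Lemma \ref{modulus} this congruence is equivalent to equality. By Lemma \ref{ineq} the equality holds for some $\ell$ and $\delta$ exactly when $p(W_{st})\le\eta-\rho$. Thus the new equations express (iii).

Lemma \ref{system} solves the system in small time, and Lemma \ref{pieces} turns a solution into a schedule. Binary search over $C$ completes the algorithm, and with it the proof of Theorem 1.1.\eop

\section{Instance reduction}

We use the following special case of the Complementary Witness Lemma of Dell and van Melkebeek \cite{DvM}.

\begin{lemma}[\cite{DvM}]\label{witness}
Let $Q$ be a language and let $\tau(s)$ be a polynomially bounded positive integer function. Suppose that a polynomial-time algorithm maps every list of at most $\tau(s)$ strings of length at most $s$ to a string of length $O(\tau(s)\log\tau(s))$. Suppose also that the output belongs to some fixed language exactly when the list contains a member of $Q$. Then $Q\in\mathrm{coNP/poly}$.
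\end{lemma}

\noindent Proof of Theorem 1.2. Suppose that the reduction exists; we may assume $\varepsilon<1$. Let $Q$ be \textsc{Clique}, with graphs given by adjacency matrices. Fix an integer $d\ge(3c+14)/\varepsilon$, and let $\tau=\tau(s)$ be the least power of two that is at least $s^d$.

Given a list, take the least $s\ge2$ for which it is as in Lemma \ref{witness}. A string that is malformed, or that asks for a clique larger than its graph, is dropped. In every other instance, raise the required clique size to $h=s$ by adding vertices adjacent to all other vertices. Then add isolated vertices to reach $N$ vertices, where $N$ is the power of two in $[2s,4s)$. Fill the list with edgeless graphs until it has $\tau$ members.

Theorem \ref{main} gives a plain instance that is positive exactly when the original list contains a positive instance. It has $w=O(s^3)$ and $n=O(s^{14}\tau)$. The assumed reduction maps it to
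\[
O(w^cn^{1-\varepsilon})=O(s^{3c+14}\tau^{1-\varepsilon})=O(\tau)
\]
bits. By Lemma \ref{witness}, \textsc{Clique} lies in $\mathrm{coNP/poly}$, and hence so does all of NP. The claim for $\nu(I)$ follows from Observation \ref{obs}.\eop

In these instances $C=O(\mu A)=O(n)$, so they occupy $O(n\log n)$ bits, as stated in the Introduction.

\section{Approximation schemes}

A small change to the construction makes it tolerate an error of one time unit. The accuracy can then be chosen so that all regular jobs are short.

\medskip
\noindent Proof of Theorem 1.3. Given a clique instance, apply Lemma \ref{clique} with $\tau=1$, and take the free jobs and the points $x_1,\dots,x_m$ of Section 3.1. Double the length of every free job, put $C=2P+m$, and give the unit regular jobs the parameters
\[
r_i=2(x_i+1)+i-1,\qquad d_i=2(x_i+L-1)+i,\qquad q_i=C-d_i.
\]
The instance is plain, and $p(J)=C=N^{O(1)}$. The symbols $P$ and $s_u$ still refer to the lengths before doubling.

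If the clique exists, some order satisfies \eqref{stab}. The insertion rule in the proof of Lemma \ref{table} then gives $\opt=C$.

Conversely, consider a schedule of makespan at most $C+1$. By exchanges we may assume that its regular jobs are in index order. It has at most one unit of idle time before its last job ends. So job $i$ starts at a time $2s_u+i-1+\xi$, for some $u$ and some $0\le\xi\le1$. This time lies in $[r_i,d_i]$, which gives
\[
2(x_i+1)-1\le2s_u\le2(x_i+L-1)+1.
\]
Since $s_u$ is an integer, \eqref{stab} holds, and the clique exists.

Hence a $(1+1/k)$-approximation with $k=C$ has makespan at most $C+1$ exactly when the clique exists. For this $k$ we have $p(J)/k=1$. So $\lambda$ counts exactly the free jobs, and $\lambda=8h^2\log_2N$. With $K=8h^2$, the assumed scheme decides the clique instance in time $f(8h^2)N^{O(1)}$.\eop

\section{Conclusion}

In the insertion of emerging jobs, the factorial can be lowered to a single exponential. Lowering it to an effectively subexponential factor is equivalent to $\FPT=\W$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the non-emerging jobs cannot be compressed by any power of $n$, even when they are translates of one unit job. The emerging jobs bound the search, but the other jobs can hold almost all of the information in the instance.

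Our reduction spends $\Theta(h^2\log N)$ free jobs on a clique of size $h$, so it does not determine the best base of the exponential. The lower bounds also concern the worst case, and do not conflict with the behavior on random instances reported in \cite{V}.

\end{document}
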